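# The Query Cost of Exact Sampling on a Stable Unbounded Region and in the Infinite Server Queue

Claude

*Autonomous unpublished manuscript*

## Abstract

Blanchet and Dong showed how to sample exactly the points of a marked renewal process in the region $\{v>t>0\}$, and hence the stationary infinite server queue. Their sampler may evaluate the distribution function of the marks, may draw conditioned marks, and knows a bound $u$ on the integrated tail of the marks. We determine how many such calls are needed when nothing else is known about the marks. A finite expected number suffices for every law obeying the bound if and only if $\int^\infty u(x)\,dx/(x\log\log x)<\infty$. One algorithm is optimal, up to multiplicative and additive constants, at every law that obeys the bound with a factor of two to spare. We also treat the queue length at a large arrival rate $\lambda$. For Poisson arrivals, a polynomial bound $u$ and a smooth service law, the optimal number of calls has order $\min\{\lambda^{1/3},(\lambda\log(1/\varepsilon))^{1/4}\}$, where $\varepsilon\le 1/8$ is the total variation error guaranteed over all laws obeying the bound.

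## 1 Introduction

Let $N$ be a time stationary renewal process whose inter-arrival times $X_n>0$ have mean one. Speed it up by a factor $\lambda$, and write $0<A_1<A_2<\cdots$ for the resulting positive epochs. Attach i.i.d. marks $V_n\ge0$, independent of $N$, with distribution function $F$, tail $\bar F=1-F$ and mean $m<\infty$. Put
$$\mathcal M=\{(A_n,V_n):n\ge1\},\qquad \mathcal C=\{(t,v):v>t>0\},\qquad Q=|\mathcal M\cap\mathcal C|.$$
Since $EQ=\lambda m$, the region $\mathcal C$ is *stable*: it holds finitely many points almost surely. With time read backwards, these points are the customers of a stationary infinite server queue, and $Q$ is the queue length.

Blanchet and Dong [3] sample $\mathcal M\cap\mathcal C$ without bias. They assume that $F$ can be evaluated, that marks can be drawn conditionally on an interval, and that a function $u(x)\to0$ is available with
$$H(x):=\int_x^\infty\bar F(t)\,dt\le u(x).$$
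Their algorithm draws every mark up to the last one that exceeds a linear boundary. Its expected cost is therefore infinite when $EV^2=\infty$. They also report that exact sampling is cheaper than a burn-in period that leaves a bias of about 5%.

We ask how far any algorithm can improve on this under the same assumptions on the marks. Cost is the number of calls to the mark distribution. Our results are as follows.

i) We give an explicit series $S(F,u)$ and an exact sampler of expected cost $O(1+S(F,u))$. At any $F$ with $H\le u/2$, no exact sampler does better, up to constants, even if it outputs only $Q$. See Section 2.

ii) Finite expected cost for all $F$ with $H\le u$ is possible if and only if $\int^\infty u(x)\,dx/(x\log\log x)<\infty$. The corresponding moment is $E[V\log V/\log\log V]$. So the second moment can be lowered almost to the first, but not all the way. See Section 3.

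iii) Suppose that $EX_1^2<\infty$ and that $F$ has a nonzero absolutely continuous part. As $\lambda\to\infty$, sampling $Q$ exactly takes at least order $\lambda^{1/3}$ calls, and sampling it with total variation error 5% takes at least order $\lambda^{1/4}$. Both orders, and those in between, are attained for Poisson arrivals, polynomial $u$ and smooth $F$, such as the lognormal law used in [3]. In that setting exactness costs a factor of order $\lambda^{1/12}$. See Section 4.

The lower bounds concern this form of access to $F$. They do not apply to a sampler that is also told $m$ or can draw from the equilibrium law of $F$.

### Relevant literature

In [4], Blanchet and Dong show that their method simulates $O(\lambda^{q/(q-1)})$ customers on average if $EV^q<\infty$ for some $q>2$, and $O(\lambda\log\lambda)$ if $V$ has an exponential moment.

Thinning [10] avoids generating every mark. Bogachev, Nuermaimaiti and Voss [5] develop it for summable sequences of independent events, at a cost proportional to the mass of a given envelope. The bound $u$ yields the envelope $\bar F(x)\le2u(x/2)/x$. Laws on $\{0,2x\}$ show that no envelope valid for all $F$ can be smaller than $\min\{1,u(2x)/(2x)\}$. Thinning against a fixed envelope thus works exactly when $\int^\infty u(x)\,dx/x<\infty$. Our sampler terminates for every $u$ and has finite expected cost under a strictly weaker condition, which we show to be necessary.

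Impossibility results for exact steady-state simulation go back to Asmussen, Glynn and Thorisson [1]. Chewi et al. [7] show that building a rejection envelope deterministically for an unnormalized monotone law on $n$ points takes order $\log n$ evaluations. The ratio $\log n/\log\log n$ appears in Canonne's lower bound for testing monotonicity from evaluations [6]. Novak [12] found the worst-case rate $n^{-3/2}$ for randomized integration of monotone functions. This suggests the exponent $1/3$ for the worst $F$, whereas our bound for exact samplers holds at each fixed $F$ with an absolutely continuous part.

Our lower bounds use local perturbations, as in [12] and in the block sensitivity method [11]. Our algorithms use the Poisson acceptance test of Beskos and Roberts [2] and Huber's version [8] of the Bernoulli factory of Keane and O'Brien [9].

## 2 Sampling from the stable region at optimal cost

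**Assumptions:**

**A1)** The sampler knows $\lambda$, the law of $X_1$, and a continuous, strictly decreasing function $u:[0,\infty)\to(0,\infty)$ with $u(x)\to0$. It knows that $F$ belongs to $\mathcal F_u=\{F:H\le u\}$.

**A2)** All other information on $F$ comes from *calls*, which may be chosen adaptively and at random. A call returns one of the following:

- the value $F(x)$ at a chosen $x$;
- an independent copy of $V$ conditioned on a chosen interval, or the message that the interval has probability zero;
- a chosen quantile of $F$.

Our algorithms do not use quantiles.

**A3)** The cost $T$ is the number of calls. Other computation, including simulation of the arrivals, is not charged.

A sampler is *$\varepsilon$-accurate* if its output is within total variation distance $\varepsilon$ of the target for every $F\in\mathcal F_u$. Failure to halt counts as a wrong output. A sampler is *exact* if it is $0$-accurate.

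The regions $\{|v|\ge|t|^\alpha\}$ are also studied in [3]. For nonnegative marks and $t>0$, they reduce to $\mathcal C$ on replacing $V$ by $V^{1/\alpha}$.

Set $x_0=0$, and let $x_{i+1}>x_i$ be the unique solution of
$$(x_{i+1}-x_i)\,\bar F(x_i)=u(x_{i+1}).\tag{1}$$
If $\bar F(x_i)=0$, all later terms are $\infty$, and we put $u(\infty)=0$. Since $x_{i+1}-x_i\ge u(x_{i+1})$, we have $x_i\to\infty$. Define
$$S(F,u)=\sum_{i\ge1}u(x_i).$$

**Theorem 1.** *Under A1–A3 there are constants $c,C>0$, depending only on the arrival process and on $u(0)$, such that the following hold.*

*(a) There is an exact sampler of $\mathcal M\cap\mathcal C$ with $E_FT\le C\,(1+S(F,u))$ for every $F\in\mathcal F_u$.*

*(b) Every exact sampler of $Q$ satisfies $E_FT\ge c\,(S(F,u)-2u(0))$ at every $F$ with $H\le u/2$.*

### 2.1 Simulation of a Poisson process with intensity $\nu\bar F$

We use the following case of [8, Theorem 1].

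**Linear factory.** *Given $a>0$ and a coin of unknown probability $p$ with $ap\le1/2$, one can produce a coin of probability $ap$ with at most $19a$ flips on average.*

The cited theorem covers $a>1$. For $a\le1$, flip the coin with probability $a$ and report tails otherwise.

For $l\ge0$, put $h_l=2^{-l}u(0)$ and define $t_l$ by $u(t_l)=h_l$. We call $[t_l,t_{l+1})$ block $l$. Its mass $m_l=\int_{t_l}^{t_{l+1}}\bar F$ is at most $h_l$. The algorithm covers the graph of $\bar F$ over a block by rectangles of area $h_l$, and it does so only when that block has been selected.

**Algorithm 1 (Given $\nu>0$, outputs a Poisson process with intensity $\nu\bar F$)**

*Step 1.* Draw a Poisson$(4\nu u(0))$ number of independent labels, each equal to $l$ with probability $2^{-l-1}$. Run Steps 2 to 4 independently for each label $l$.

*Step 2.* Set $y_0=t_l$ and $y_{j+1}=\min\{t_{l+1},\,y_j+h_l/\bar F(y_j)\}$. Stop at the first index $n_l$ with $y_{n_l}=t_{l+1}$.

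A *trial* picks $j$ uniformly from $\{0,\dots,n_l-1\}$ and fails if $\bar F(y_j)=0$. Otherwise it picks $t$ uniformly from $[y_j,\,y_j+h_l/\bar F(y_j))$ and succeeds with probability $1\{t<t_{l+1}\}\bar F(t)/\bar F(y_j)$.

*Step 3.* Apply the linear factory with $a=n_l/2$, using trials as flips.

*Step 4.* If the factory returns heads, run fresh trials until one succeeds, and output its $t$.

**Lemma 1.** *For every $F\in\mathcal F_u$, Algorithm 1 halts almost surely, is exact, and makes at most $44\nu\,(u(0)+S(F,u))$ calls on average.*

*Proof.* Each step in Step 2, except perhaps the last, has length at least $h_l$. Hence $n_l<\infty$.

A trial succeeds with probability $p=m_l/(n_lh_l)$. Given success, $t$ has density $\bar F/m_l$ on the block. Since $ap=m_l/(2h_l)\le1/2$, the factory applies. The numbers of occurrences of the labels are independent Poisson$(2\nu h_l)$ variables. So the blocks receive independent Poisson$(\nu m_l)$ numbers of points, with the correct densities.

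A label $l$ costs $n_l$ calls in Step 2. On average it costs at most $9.5\,n_l$ calls in Step 3 and at most $ap/p=n_l/2$ in Step 4. There are finitely many labels, so the algorithm halts. Its expected cost is at most $22\nu\sum_lh_ln_l$.

Let $k_l$ be the number of $i\ge1$ with $x_i$ in block $l$, and let $x_s$ be the last term not exceeding $t_l$. We claim that $y_j\ge\min\{x_{s+j},t_{l+1}\}$ for $j\le n_l$. This holds for $j=0$. Suppose that $x_{s+j}\le y_j<t_{l+1}$. If $\bar F(y_j)=0$, then $y_{j+1}=t_{l+1}$. Otherwise, since $x_{s+j+1}>t_l$,
$$x_{s+j+1}=x_{s+j}+\frac{u(x_{s+j+1})}{\bar F(x_{s+j})}\le y_j+\frac{h_l}{\bar F(y_j)}.$$
This proves the claim.

As $x_{s+k_l+1}\ge t_{l+1}$, we get $n_l\le k_l+1$. Finally, $u>h_l/2$ on block $l$, so $\sum_lh_l(k_l+1)\le2S(F,u)+2u(0)$. ∎

**Remark.** For Poisson arrivals, take $\nu=\lambda$ and give each point $t$ a mark conditioned on $V>t$. This samples $\mathcal M\cap\mathcal C$. If real arithmetic, standard random variates and inversion of $u$ have unit cost, the whole expected running time is $O(1+\lambda u(0)+\lambda S(F,u))$.

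### 2.2 Simulation of $\mathcal M\cap\mathcal C$ for renewal arrivals

As in [3], a linear boundary separates the marks from the arrivals. Put $\omega=1/(2\lambda)$ and $p_n=\bar F(\omega n)$, and let $J=\{n\ge0:V_{n+1}>\omega n\}$.

**Algorithm 2 (Outputs $\mathcal M\cap\mathcal C$)**

*Step 1.* For each $n\le2u(0)/\omega$, put $n$ in $J$ with probability $p_n$.

*Step 2.* Run Algorithm 1 with $\nu=2/\omega$. For $n>2u(0)/\omega$, keep each point $t\in(\omega(n-1),\omega n]$ with probability $-\log(1-p_n)/(2\bar F(t))$. Put $n$ in $J$ if such a point is kept.

*Step 3.* Independently, generate the arrival epochs far enough to cover $J$ and the finite set $J'=\{n:A_{n+1}<\omega n\}$.

*Step 4.* Draw $V_{n+1}$ given $V>\omega n$ for $n\in J$, and given $V\le\omega n$ for $n\in J'\setminus J$. Output those of the resulting points that lie in $\mathcal C$.

Step 3 makes no calls. It is implemented in [3, 4] under the assumptions made there on the inter-arrival law.

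*Proof of Theorem 1(a).* For $n>2u(0)/\omega$, Markov's inequality gives $p_n\le1/2$. So $-\log(1-p_n)\le2p_n\le2\bar F(t)$ for $t\le\omega n$, and Step 2 is well defined. The number of points kept for $n$ is Poisson with mean $-\log(1-p_n)$, independently over $n$. Thus $J$ has the correct law.

If $n\notin J\cup J'$, then $V_{n+1}\le\omega n\le A_{n+1}$, so that point is outside $\mathcal C$. The output is therefore exact.

Step 1 makes at most $1+2u(0)/\omega$ calls. The thinning in Step 2 makes two calls per point, and there are at most $\nu u(0)$ points on average. Step 4 makes at most $|J|+|J'|$ calls. Here $E|J|\le1+u(0)/\omega$, and
$$E|J'|\le\sum_{n\ge1}P(X_1+\dots+X_n<n/2)<\infty$$
by Chernoff's bound for nonnegative variables. Lemma 1 completes the proof. ∎

### 2.3 The lower bound

Say that an evaluation *touches* its argument, and that a quantile call touches its answer. A conditional draw touches the endpoints of its interval and the value returned. Each call touches at most three numbers.

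**Lemma 2.** *Let $D$ be a finite union of bounded open intervals in $(0,\infty)$. Let $\phi$ be an increasing homeomorphism of $[0,\infty)$ that is the identity outside $D$, and let $F'$ be the law of $\phi(V)$. For every sampler and every set $E$ of outputs,*
$$P_F(\text{output}\in E,\ D\text{ is never touched})\le P_{F'}(\text{output}\in E).$$

*Proof.* For $x\notin D$ we have $F'(x)=F(x)$. The quantiles of $F'$ are the images under $\phi$ of those of $F$. An interval $I$ with endpoints outside $D$ is invariant under $\phi$. So if $W$ has law $F$ conditioned on $I$, then $\phi(W)$ has law $F'$ conditioned on $I$.

Couple the two runs in this way, with the same internal randomness. They agree as long as the run on $F$ has not touched $D$. ∎

The next lemma shows that a stochastic increase of the marks is visible in the law of $Q$, however far out it takes place.

**Lemma 3.** *There is $c_0>0$, depending only on the arrival process and on $u(0)$, with the following property. If $F,F'\in\mathcal F_u$ and $\Delta=\bar F'-\bar F\ge0$, then the two laws of $Q$ are at total variation distance at least $c_0\int_0^\infty\Delta$.*

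*Proof.* Let $Z=\sum_n\Delta(A_n)$ and $\Lambda'=\sum_n\bar F'(A_n)$. Given the arrivals, the two expectations of $2^{-Q}$ differ by
$$\prod_n\Big(1-\frac{\bar F(A_n)}2\Big)-\prod_n\Big(1-\frac{\bar F'(A_n)}2\Big)\ \ge\ \frac Z2\prod_n\Big(1-\frac{\bar F'(A_n)}2\Big)\ \ge\ \frac Z2\,e^{-\Lambda'}.$$

Let $U$ be the two-sided renewal measure of the arrivals, including its atom at zero. There is $R<\infty$ such that $U$ gives mass at most $R$ to every interval of length one. Campbell's formula gives $EZ=\lambda\int\Delta$ and
$$E[Z\Lambda']=\lambda\int_0^\infty\Delta(t)\int_{s>-t}\bar F'(t+s)\,U(ds)\,dt\le EZ\cdot R\sum_{k\ge0}\bar F'(k)\le EZ\cdot R\,(1+u(0)).$$
We may assume $EZ>0$. Jensen's inequality under the probability $Z\,dP/EZ$ yields $E[Ze^{-\Lambda'}]\ge e^{-R(1+u(0))}EZ$. Since $0\le2^{-Q}\le1$, the lemma follows. ∎

*Proof of Theorem 1(b).* For $i\ge1$ with $x_i<\infty$, let $I_i=(x_{i-1},x_i)$. Call $i$ *light* if $\int_{I_i}\bar F\le u(x_i)/4$. The other indices contribute at most $4m\le2u(0)$ to $S(F,u)$.

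Fix a light $i$. By (1),
$$\int_{I_i}(x_i-v)\,F(dv)=\int_{I_i}\big(\bar F(x_{i-1})-\bar F(t)\big)\,dt\ge\tfrac34u(x_i).$$
Identify $I_i$ affinely with $(0,1)$. Let $\phi$ act there as $y\mapsto y^s$, and as the identity elsewhere. As $s$ decreases from $1$ towards $0$, the quantity $E\phi(V)-m$ increases continuously from $0$ towards the integral above. Choose $s$ so that it equals $u(x_i)/2$.

The law $F'$ of $\phi(V)$ has integrated tail at most
$$H(x)+\tfrac12u(x_i)1\{x<x_i\}\le u(x).$$
So $F'\in\mathcal F_u$, and the sampler is exact for both laws. By Lemmas 2 and 3,
$$P_F(I_i\text{ is touched})\ge c_0\,u(x_i)/2.$$
The intervals $I_i$ are disjoint. Summing over light $i$ gives $3E_FT\ge(c_0/2)(S(F,u)-2u(0))$. ∎

## 3 An integral test for finite expected cost

**Theorem 2.** *Assume A1–A3, fix the arrival process, and let*
$$I(u)=\int_{16}^\infty\frac{u(x)}{x\log\log x}\,dx.$$

*(a) If $I(u)<\infty$, then Algorithm 2 satisfies $\sup_{F\in\mathcal F_u}E_FT<\infty$.*

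*(b) If $I(u)=\infty$, then every exact sampler of $Q$ has $E_FT=\infty$ at the law $F\in\mathcal F_u$ given by*
$$\bar F(x)=\frac{a\,u(x)}{(x+e)\log^2(x+e)},\qquad a=\min\{1/2,\ 1/u(0)\}.$$

*Proof.* (a) Let $\Psi(x)=\log x/\log\log x$ for $x\ge16$, and let $\Psi=\Psi(16)$ on $[0,16]$. This function is nondecreasing, and $\Psi'(x)\sim1/(x\log\log x)$. Also, $\Psi(xy)\le\Psi(x)+\log y$ for $y\ge1$. Since $\sum_lh_l1\{t_l>x\}\le2u(x)$, the hypothesis gives
$$\sum_lh_l\Psi(t_l)\le2u(0)\Psi(0)+2\int u\,d\Psi<\infty.\tag{2}$$

Fix $F\in\mathcal F_u$ and a block $l$ with $k_l\ge3$, where $k_l$ is as in the proof of Lemma 1. Put $r=k_l-2$. Let $z_0<\dots<z_{r+1}$ be the terms $x_i$, $i\ge1$, in this block, and let $w_j=z_j-z_{j-1}$. By (1), $\bar F(z_j)\ge h_l/(2w_{j+1})$ for $0\le j\le r$. Therefore
$$h_l\ge H(t_l)\ge\sum_{j=1}^rw_j\bar F(z_j)\ge\frac{h_l}2\sum_{j=1}^r\frac{w_j}{w_{j+1}}.$$
The inequality of arithmetic and geometric means gives $w_1/w_{r+1}\le(2/r)^r$.

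Now $w_1\ge h_l/2$, because $\bar F\le1$, and $w_{r+1}\le t_{l+1}$. Hence $(r/2)^r\le2t_{l+1}/h_l$, which implies $r=O(\Psi(2t_{l+1}/h_l))$. So for every $l$,
$$k_l\le C\,(1+l+\Psi(t_{l+1})),$$
with $C$ depending only on $u(0)$. By (2), $S(F,u)\le\sum_lh_lk_l$ is bounded uniformly in $F$. Apply Theorem 1(a).

(b) Here $H(x)\le a\,u(x)/\log(x+e)\le u(x)/2$. By (1),
$$x_{i+1}-x_i\le a^{-1}(x_i+e)\log^2(x_i+e),$$
so $x_{i+1}\le x_i\log^3x_i$ for large $i$. For such $i$,
$$\int_{x_i}^{x_{i+1}}\frac{u(x)}{x\log\log x}\,dx\le3u(x_i).$$
Thus $S(F,u)=\infty$, and Theorem 1(b) applies. ∎

For example, if $u(x)\sim(\log x)^{-1}(\log\log x)^{-\beta}$, finite expected cost on $\mathcal F_u$ is possible exactly when $\beta>0$. Thinning against a fixed envelope needs $\beta>1$.

**Corollary 1.** *A law $F$ with finite mean belongs to some class $\mathcal F_u$ throughout which an exact sampler has finite expected cost if and only if $E[V\Psi(V)]<\infty$.*

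*Proof.* We have $\int H\,d\Psi=E\int_0^V(V-x)\,d\Psi(x)$. The inner integral lies between $\frac V2(\Psi(V/2)-\Psi(0))$ and $V\Psi(V)$. So $I(H)<\infty$ if and only if $E[V\Psi(V)]<\infty$. In that case take $u(x)=H(x)+e^{-x}$. Otherwise every $u\ge H$ has $I(u)=\infty$. ∎

**Remark.** A poor tail bound can make any law of unbounded support expensive, even the exponential law. Put $z_0=0$ and $z_{i+1}=z_i+(2m+1)/\bar F(z_i)$. Let $u=2H+u_1$, where $u_1$ is piecewise linear with $u_1(z_i)=1/(i+1)$. Induction in (1) gives $x_i\le z_i$, so $S(F,u)=\infty$.

## 4 Application to the infinite server queue in heavy traffic

We now fix $F$ and let $\lambda$ grow. For $0\le\varepsilon\le1/8$, define
$$R(\lambda,\varepsilon)=\min\big\{\lambda^{1/3},\ (\lambda\log(1/\varepsilon))^{1/4}\big\},\qquad R(\lambda,0)=\lambda^{1/3}.$$

### 4.1 A lower bound for the queue length

**Lemma 4.** *Suppose that $b=EX_1^2<\infty$, and let $B\ge9b(1+m)^2$. For $0\le z\le2\lambda$ and $\lambda\ge B$,*
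$$P(Q\ge\lambda m+z)\le4e^{-z^2/(4B\lambda)},\qquad E(\lambda m-Q)^+\le4\sqrt{B\lambda}.$$

*Proof.* Let $N(t)$ count the epochs of the unscaled process in $(0,t]$. Note that $b\ge1$ and that $Ee^{-sX_1}\le e^{-s+s^2b/2}$ for $s\ge0$. For $0<s\le1/b$, $x\ge0$ and $n=\lfloor t+x\rfloor$, Chernoff's bound gives
$$P(N(t)>t+x)\le P(X_1+\dots+X_n\le t)\le\exp(1+s^2bt/2-sx/2).$$
Take $s=4\theta$ and integrate against $\theta e^{\theta x}dx$. This yields
$$Ee^{\theta(N(t)-t)}\le4e^{8b\theta^2t},\qquad0<\theta\le1/(4b).\tag{3}$$

Now let $0<\theta\le1/B$ and $s=e^\theta-1$, so that $s\le\theta+\theta^2\le2\theta$. Conditioning on the arrivals gives $Ee^{\theta Q}\le Ee^{s\Lambda}$, where $\Lambda=\int N(\lambda v)F(dv)$. Apply Jensen's inequality with the probability measure $\pi(dv)=(1+v)F(dv)/(1+m)$, and then (3):
$$Ee^{s(\Lambda-\lambda m)}\le\int E\exp\Big(\frac{s(1+m)}{1+v}\big(N(\lambda v)-\lambda v\big)\Big)\pi(dv)\le4e^{2bs^2(1+m)^2\lambda}.$$
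We used $s(1+m)\le1/(4b)$ and $v/(1+v)^2\le1/4$. It follows that $Ee^{\theta(Q-\lambda m)}\le4e^{B\lambda\theta^2}$.

The first claim follows with $\theta=z/(2B\lambda)$. For the second, $EQ=\lambda m$ gives $E(\lambda m-Q)^+=E(Q-\lambda m)^+$. Use $y^+\le e^{\theta y}/(e\theta)$ with $\theta=(B\lambda)^{-1/2}$. ∎

**Theorem 3.** *Assume A1–A3 and $EX_1^2<\infty$. Let $F\in\mathcal F_u$ have a nonzero absolutely continuous part. There are $c,\lambda_0>0$, depending only on $F$ and $EX_1^2$, such that for $\lambda\ge\lambda_0$ and $0\le\varepsilon\le1/8$ every $\varepsilon$-accurate sampler of $Q$ satisfies*
$$P_F\big(T\ge c\,R(\lambda,\varepsilon)\big)\ge1/2.$$

The idea is to perturb $F$ on $\sigma$ randomly chosen intervals. A short run misses all of them with probability at least $2^{-\sigma}$. Its output must then be plausible under the perturbed law, although it is a large deviation there.

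*Proof.* Let $f$ be the density of the absolutely continuous part. Choose $\delta,\ell,\rho>0$ so that the set $Z=\{x\in(0,\ell):f(x)\ge\delta\}$ has measure at least $2\rho\ell$.

Given an integer $k\ge1$, divide $(0,\ell)$ into $\lceil k/\rho\rceil$ equal open intervals. In at least $k$ of them, $Z$ has relative measure at least $\rho$. Call $k$ such intervals *cells*. Identify a cell with $(0,1)$ and apply $y\mapsto y^2$ on it. This lowers the mean of $V$ by at least $d/k^2$, where $d>0$ depends only on $\delta,\ell,\rho$.

For a set $\Sigma$ of cells, let $F_\Sigma$ be the law obtained by doing this on every cell of $\Sigma$. It is stochastically smaller than $F$, so $F_\Sigma\in\mathcal F_u$.

Put $B=9b(1+m)^2$, $c_1=(d/(80\sqrt B))^{1/2}$ and $c_2=(c_1/4)^{4/3}$. Choose
$$\sigma=\Big\lfloor\min\Big\{c_2\lambda^{1/3},\ \log_2\frac1{4\varepsilon}\Big\}\Big\rfloor,\qquad k=\lfloor c_1(\lambda\sigma)^{1/4}\rfloor,\qquad z=40\sqrt{B\lambda\sigma}.$$
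For large $\lambda$, uniformly in $\varepsilon$, we have
$$1\le\sigma\le k/4,\qquad2^\sigma\varepsilon\le1/4,\qquad z\le2\lambda,\qquad\lambda\sigma d/k^2\ge2z.$$
Also, $k$ is at least a constant multiple of $R(\lambda,\varepsilon)$.

Let $E=[\lambda m-z,\infty)$. If $|\Sigma|=\sigma$, the mean of $Q$ under $F_\Sigma$ is at most $\lambda m-2z$. By Lemmas 2 and 4,
$$P_F(\text{output}\in E,\ \text{no cell of }\Sigma\text{ is touched})\le\varepsilon+4e^{-400\sigma}.$$
A run with $T\le k/12$ touches at most $k/4$ cells. A uniformly chosen $\Sigma$ of size $\sigma\le k/4$ avoids them with probability at least $2^{-\sigma}$. Averaging over $\Sigma$ gives
$$P_F(\text{output}\in E,\ T\le k/12)\le2^\sigma(\varepsilon+4e^{-400\sigma})\le\tfrac14+8e^{-400}.$$
By Lemma 4 and Markov's inequality, the sampler fails to return a value in $E$ with probability at most
$$\varepsilon+4\sqrt{B\lambda}/z\le\tfrac18+\tfrac1{10}.$$
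Adding the last two bounds gives $P_F(T\le k/12)<1/2$. ∎

### 4.2 Algorithms that attain the bound

For Poisson arrivals, $Q$ is Poisson with the unknown mean $\lambda m$. We first show how to sample a Poisson variable whose mean is encoded in a coin.

**Lemma 5.** *Let $M>0$ and $0<\delta\le1$. Given a coin of unknown probability $p$, one can sample a Poisson$(M(1-\delta p))$ variable exactly with at most $12(1+M\delta^2)$ flips on average.*

*Proof.* If $\delta>1/2$, thin a Poisson$(M)$ variable. This takes $M\le4M\delta^2$ flips on average.

Suppose $\delta\le1/2$. By adding $\lceil M\delta^2\rceil$ independent pieces, it suffices to use 12 flips on average when $M\delta^2\le1$. Let $Y$ be Poisson$(M)$. Propose $k$ with probability proportional to $P(Y=k)e^{\delta(M-k)^+}$, which needs no flips. Accept it with probability
$$e^{M\delta p}(1-\delta p)^ke^{-\delta(M-k)^+}=\exp\Big(-\delta(M-k)^+(1-p)-\delta(k-M)^+p-k\sum_{j\ge2}\frac{\delta^jp^j}j\Big).$$
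An accepted value has the required law.

The exponent is a sum of terms $-aq$, with $a\ge0$ known and $q\in\{1-p,\,p,\,p^2,\dots\}$. For each term, flip a Poisson$(a)$ number of $q$-coins, and accept if all of them show tails. The coefficients $a$ are summable, so this involves finitely many coins. A $p^j$-coin takes $j$ flips. The test therefore uses at most $\delta|k-M|+2\delta^2k$ flips on average.

The overall acceptance probability is $1/Ee^{\delta(M-Y)^+}$. By Cauchy–Schwarz, the expected total number of flips is at most
$$E\big[e^{\delta(M-Y)^+}(\delta|Y-M|+2\delta^2Y)\big]\le(1+e^{2M\delta^2})^{1/2}\big(\delta\sqrt M+2\delta^2(M+\sqrt M)\big)\le4\sqrt{1+e^2}<12.\qquad∎$$

From now on $u(x)=K(1+x)^{-\gamma}$, with $K,\gamma>0$. Then every $F\in\mathcal F_u$ satisfies $\bar F(x)\le K_1(1+x)^{-1-\gamma}$ for a known constant $K_1$.

Fix $K'>0$. Call $F$ *smooth* if it has a density $f$ with $|f'(x)|\le K'(1+x)^{-3-\gamma}$ on $(0,\infty)$. Exponential and lognormal laws are smooth members of $\mathcal F_u$ for suitable $K$ and $K'$.

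For $n\ge1$, put $\beta=3/\gamma$ and evaluate $\bar F$ at the points $g_i=(n/i)^\beta-1$, $1\le i\le n$. Let $w_i=g_i-g_{i+1}$. These $n$ calls determine four functions:

| | on $[g_{i+1},g_i)$ | on $[g_1,\infty)$ |
|---|---|---|
| upper envelope $\bar F_+$ | $\bar F(g_{i+1})$ | $K_1(1+x)^{-1-\gamma}$ |
| gap $D$ | $\bar F(g_{i+1})-\bar F(g_i)$ | $K_1(1+x)^{-1-\gamma}$ |
| interpolant $\bar F_0$ | the chord of $\bar F$ | $0$ |
| tolerance $\tau$ | $K'w_i^2(1+g_{i+1})^{-3-\gamma}$ | $K_1(1+x)^{-1-\gamma}$ |

Put $r=\bar F-\bar F_0$ and $\Gamma=\int D$. For every $F\in\mathcal F_u$ we have $0\le\bar F_+-\bar F\le D$ and $|r|\le D$. For smooth $F$ we also have $|r|\le\tau$, by the error formula for linear interpolation.

**Lemma 6.** *There is $C_0=C_0(K,\gamma,K')$ such that $\Gamma\le C_0/n$ and $\int\tau\le C_0/n^2$ for every $F\in\mathcal F_u$.*

*Proof.* The interval $[g_1,\infty)$ contributes $O(n^{-3})$ to both integrals. On the other intervals, $w_i\le\beta(n/i)^\beta/i$ and $1+g_{i+1}\ge(n/(2i))^\beta$. So each of them contributes $O(n^{-3})$ to $\int\tau$.

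The same bounds give $w_i\le C(1+v)^{1+\gamma/3}/n$ for $v\ge g_{i+1}$. Hence these intervals together contribute at most $C\,E(1+V)^{1+\gamma/3}/n$ to $\Gamma$. This moment is bounded on $\mathcal F_u$. ∎

We can make coins at one call per flip. Let $\chi$ be one of $\bar F_+-\bar F$, $r^+$ or $r^-$. Draw $t$ with density $D/\Gamma$, and report heads with probability $\chi(t)/D(t)$. This coin has probability $\int\chi/\Gamma$.

**Algorithm 3 (Poisson arrivals; outputs $Q$ exactly)**

*Step 1.* Take $n=\lceil\lambda^{1/3}\rceil$ and compute $m_+=\int\bar F_+$.

*Step 2.* Apply Lemma 5 with $M=\lambda m_+$, $\delta=\Gamma/m_+$ and the coin of probability $(m_+-m)/\Gamma$.

**Algorithm 4 (Poisson arrivals; outputs $Q$ with error at most $\varepsilon$)**

*Step 1.* Let $L=\log(1/\varepsilon)$. If $L\ge\lambda^{1/3}$, run Algorithm 3 and stop. Otherwise take $n=\lceil\sqrt{2C_0}\,(\lambda L)^{1/4}\rceil$, $\eta=\sqrt{L/\lambda}$ and $m_0=\int\bar F_0$.

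*Step 2.* Draw $\lceil2\Gamma L/\eta\rceil$ independent points with density $D/\Gamma$. If $|r|>\tau$ at one of them, or if $m_0<2\eta$, run Algorithm 3 and stop.

*Step 3.* Use the linear factory with $a=\Gamma/(2\eta)$ to obtain coins of probabilities $q_\pm=\int r^\pm/(2\eta)$. Mix them to obtain a coin of probability $p=\frac12(1-q_+)+\frac12q_-$.

*Step 4.* Apply Lemma 5 to this coin, with $M=\lambda(m_0+2\eta)$ and $\delta=4\eta/(m_0+2\eta)$.

**Theorem 4.** *Assume A1–A3, Poisson arrivals with $\lambda\ge1$, and $u(x)=K(1+x)^{-\gamma}$. For $m>0$ there is $C=C(K,\gamma,K',m)$ such that the following hold.*

*(a) Algorithm 3 is exact on $\mathcal F_u$. It has $E_FT\le C\lambda^{1/3}$ at every $F\in\mathcal F_u$ with mean $m$.*

*(b) For $0<\varepsilon\le1/8$, Algorithm 4 is $\varepsilon$-accurate on all of $\mathcal F_u$. It has $E_FT\le C\,R(\lambda,\varepsilon)$ at every smooth $F\in\mathcal F_u$ with mean $m$.*

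*Proof.* (a) We have $\delta\le1$ and $M(1-\delta p)=\lambda m$. By Lemma 6, $M\delta^2\le\lambda C_0^2/(n^2m)=O(\lambda^{1/3})$. Apply Lemma 5.

(b) By (a), we may assume that $L<\lambda^{1/3}$. Since $L\ge1$, the choice of $n$ gives $\int\tau\le\eta/2$.

Suppose first that $\int|r|\le\eta$. Then $q_\pm\le1/2$, so the factory applies. Moreover,
$$M(1-\delta p)=\lambda\Big(m_0+\int r^+-\int r^-\Big)=\lambda m.$$
The output is then exact, whichever branch is taken.

Suppose instead that $\int|r|>\eta$. Then $\int D\,1\{|r|>\tau\}>\eta/2$. So Step 3 is reached with probability at most
$$\big(1-\eta/(2\Gamma)\big)^{2\Gamma L/\eta}\le e^{-L}=\varepsilon.$$
The other branch is exact. This proves $\varepsilon$-accuracy.

Now let $F$ be smooth. Then $|r|\le\tau$ everywhere, so $|m_0-m|\le\eta\le\lambda^{-1/3}$. Step 2 runs Algorithm 3 only if $m_0<2\eta$. That forces $\lambda^{1/3}\le3/m$, and the cost is then bounded by a constant.

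Otherwise $M\delta^2=16L/(m_0+2\eta)\le16L/m$. A flip of the $p$-coin costs at most $9.5\,\Gamma/\eta$ calls on average. The expected total is thus
$$O\big(n+\Gamma L/\eta\big)=O\big(n+\sqrt{\lambda L}/n\big)=O\big((\lambda L)^{1/4}\big).\qquad∎$$

Theorems 3 and 4 together show that $R(\lambda,\varepsilon)$ is the optimal order for Poisson arrivals, polynomial $u$ and smooth $F$, uniformly in $0\le\varepsilon\le1/8$.

## References

[1] S. Asmussen, P. W. Glynn and H. Thorisson. Stationarity detection in the initial transient problem. *ACM Trans. Model. Comput. Simul.* 2 (1992), 130–157.

[2] A. Beskos and G. O. Roberts. Exact simulation of diffusions. *Ann. Appl. Probab.* 15 (2005), 2422–2444.

[3] J. Blanchet and J. Dong. Sampling point processes on stable unbounded regions and exact simulation of queues. *Proc. Winter Simulation Conference*, 2012. arXiv:1212.5635.

[4] J. Blanchet and J. Dong. Perfect sampling for infinite server and loss systems. *Adv. Appl. Probab.* 47 (2015), 761–786.

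[5] L. V. Bogachev, R. Nuermaimaiti and J. Voss. Exact sampling of almost surely finite sequences of independent events. arXiv:2611.36024, 2026.

[6] C. L. Canonne. Big data on the rise? Testing monotonicity of distributions. *Proc. ICALP*, 2015.

[7] S. Chewi, P. Gerber, C. Lu, T. Le Gouic and P. Rigollet. Rejection sampling from shape-constrained distributions in sublinear time. *Proc. AISTATS*, 2022. arXiv:2105.14166.

[8] M. Huber. Nearly optimal Bernoulli factories for linear functions. *Combin. Probab. Comput.* 25 (2016), 577–591. arXiv:1308.1562.

[9] M. S. Keane and G. L. O'Brien. A Bernoulli factory. *ACM Trans. Model. Comput. Simul.* 4 (1994), 213–219.

[10] P. A. W. Lewis and G. S. Shedler. Simulation of nonhomogeneous Poisson processes by thinning. *Naval Res. Logist. Quart.* 26 (1979), 403–413.

[11] N. Nisan. CREW PRAMs and decision trees. *SIAM J. Comput.* 20 (1991), 999–1007.

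[12] E. Novak. Quadrature formulas for monotone functions. *Proc. Amer. Math. Soc.* 115 (1992), 59–68.
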